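# Minimum Copula Divergence under an Arbitrary Copula: Sharp Ranges of the Power Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the limit laws of the $\alpha$-, $\beta$- and $\gamma$-minimum copula divergence estimators (MCDEs) of Eguchi and Kato when the true copula is arbitrary. It may lie outside the model and may be singular or nondifferentiable, provided that its best approximation in the model is unique and nondegenerate. If the fitted copula has lower tail order $\kappa$, the estimators are asymptotically normal with mean zero for $-3/\{2(\kappa-1)\}<\alpha<1/2$ and for $\beta,\gamma>-3/(2\kappa)$. Under a correct model, the ranges widen to all $\alpha$ and to $\beta,\gamma>-3/2$, and the covariance we obtain corrects the one previously reported. Examples show that these ranges are sharp, endpoints included. We also bound the influence function and the bias under contamination. The smoothness assumption on the model is verified in every dimension for the Clayton, Gumbel, Frank, Joe, Gaussian and Student-$t$ families.

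## 1 Introduction

A copula describes the dependence in a random vector separately from its margins. Parametric copulas are used in finance, reliability and hydrology, usually as approximations to a dependence structure about which little is known. Eguchi and Kato (2025) proposed to fit them by minimizing a power divergence between the empirical copula and the model. Their Proposition 1 states that the resulting MCDEs are asymptotically normal when the model is correct, under unspecified regularity conditions. Their Proposition 2 bounds the estimating functions for $0<\alpha<1$, $\beta>0$ and $\gamma>0$.

Two questions remain. The estimators are designed for misspecified models, where that limit theorem does not apply. Moreover, negative exponents are suggested for emphasizing the tail, but it is not known how negative they may be. For the Cramér–von Mises loss, $\beta=1$, limit theorems go back to Tsukahara (2005) and Liebscher (2009), the latter allowing misspecification, and we claim no novelty for that exponent. The closest recent work is Okhrin and Zografos (2026). They obtain the rank-corrected covariance for a version of the $\beta$-loss integrated against Lebesgue measure. They assume $\beta>0$, a correct model and the smoothness condition of Segers (2012), and they examine misspecification by simulation. Alquier et al. (2023) treat misspecification and contamination for a different, kernel-based criterion.

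We answer both questions for the three original MCDEs. The empirical copula process is not a suitable tool, since it need not converge uniformly for a nonsmooth copula, and the weighted theory of Berghaus et al. (2017) requires second derivatives. We use instead the fact that, given one observation, its ranks and the number of observations below it are shifted binomial variables. The latter counts are familiar from Genest and Rivest (1993) and Barbe et al. (1996). That smooth scores can replace smoothness of the copula is known for ordinary rank statistics; see Ruymgaart et al. (1972), van der Vaart and Wellner (2007) and Radulović et al. (2017). Here the scores also depend on the empirical copula itself, and they may be unbounded or nondifferentiable where it vanishes. These singularities produce the thresholds.

Section 2 introduces the assumption on the model. Section 3 presents the limit theorems, their sharpness and the robustness bounds. Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

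## 2 Copula models

Let $d\ge2$ and $\mathcal H=(0,1)^d$. We consider a model $\{C_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact convex Euclidean set with nonempty interior. Inequalities between vectors are coordinatewise, $\mathbf 1=(1,\dots,1)$, $a_+=\max(a,0)$ and $a_-=(-a)_+$.

### 2.1 Standard families

The feature of the model that determines the thresholds is its lower tail order (Hua and Joe, 2011), which we define as
$$\kappa(\theta)=\limsup_{t\downarrow0}\frac{\log C_\theta(t\mathbf 1)}{\log t}\ \ge 1 .$$
Table 1 lists it for the usual families; see Nelsen (2006) for background. In the elliptical families, the correlation matrix is a nonsingular, twice continuously differentiable function of $\theta$.

**Table 1.** Tail orders.

| Family | Restriction | $\kappa(\theta)$ |
|---|---|---|
| Clayton | $\Theta\subset(0,\infty)$ | $1$ |
| Gumbel | $\Theta\subset(1,\infty)$ | $d^{1/\theta}$ |
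| Frank | $\Theta\subset(0,\infty)$ if $d>2$ | $d$ |
| Joe | $\Theta\subset[1,\infty)$ | $d$ |
| Gaussian | none | finite; $2/(1+\theta)$ for $d=2$ and correlation $\theta$ |
| Student-$t$ | fixed degrees of freedom | $1$ |

### 2.2 Log-bounded copula model

For $u\in\mathcal H$ put
$$u_\wedge=\min_j u_j,\qquad \rho(u)=\min_j\min(u_j,1-u_j),\qquad \lambda(u)=-\log\rho(u).$$
Let $z(u)$ be the vector of logits $z_j=\log\{u_j/(1-u_j)\}$, and let $D_j=u_j(1-u_j)\,\partial/\partial u_j$ be the derivative in $z_j$. Write $\ell_\theta=\log C_\theta$ and $s_\theta=\nabla_\theta\ell_\theta$.

We call the model *log-bounded* if $\kappa$ is finite, $\ell_\theta(u)$ is finite and twice continuously differentiable on $\Theta\times\mathcal H$, and for some constant $K$,
$$|D_j\ell_\theta|\le K\lambda^{1/2},\qquad \|s_\theta\|\le K\lambda,\qquad \|\nabla_\theta s_\theta\|+\|D_js_\theta\|\le K\lambda^2 .\tag{1}$$
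This condition takes the place of the power-boundedness of Eguchi and Kato. Appendix 1 verifies it for every family in Table 1. **The model is assumed log-bounded throughout.**

## 3 Copula divergence

Let $X_1,\dots,X_n$ be a random sample with continuous margins and copula $C$. Let $U_i$ be the vector of coordinatewise ranks of $X_i$ divided by $n+1$, and let
$$W_i=\hat C(U_i)=\frac{\#\{k:X_k\le X_i\}}{n+1}$$
be the empirical copula at $U_i$. The three estimators are as follows.

- The **$\alpha$-MCDE**, $\alpha\ne0,1$, minimizes $\sum_iq_\alpha(W_i,C_\theta(U_i))$, where
$$q_\alpha(w,c)=\frac{\alpha c-c^\alpha w^{1-\alpha}}{\alpha(1-\alpha)}.$$
- The **$\beta$-MCDE** minimizes $\sum_iq_\beta(W_i,C_\theta(U_i))$, where, with $c^0/0$ read as $\log c$,
$$q_\beta(w,c)=\frac{c^{\beta+1}}{\beta+1}-\frac{wc^\beta}{\beta}.$$
- The **$\gamma$-MCDE** minimizes
$$-\frac1\gamma\,\frac{\sum_iW_iC_\theta(U_i)^\gamma}{\{\sum_iC_\theta(U_i)^{\gamma+1}\}^{\gamma/(\gamma+1)}}.$$

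As Kanamori and Fujisawa (2015) observed for densities, the third estimator is the second one, with $\beta=\gamma$, in the enlarged model $e^\tau C_\theta$, $\tau\in\mathbb R$. Indeed, the optimal scale is
$$e^{\tau}=\sum_iW_iC_\theta(U_i)^\gamma\Big/\sum_iC_\theta(U_i)^{\gamma+1},\tag{2}$$
and substituting it gives an increasing function of the $\gamma$-loss. This also defines the estimator for $\gamma=0,-1$.

Accordingly, put $\eta=\theta$ and $M_\eta=C_\theta$ in the first two cases, and $\eta=(\theta,\tau)$ and $M_\eta=e^\tau C_\theta$ in the third. Let $\hat\eta$ be any measurable global minimizer of $L_n$, where
$$L_n(\eta)=\frac1n\sum_{i=1}^nq(W_i,M_\eta(U_i)),\qquad L_C(\eta)=\int q(C,M_\eta)\,{\rm d}C .$$
With $m_\eta=\nabla_\eta\log M_\eta$, the estimating function $S_\eta(u,w)=\nabla_\eta q(w,M_\eta(u))$ equals
$$\frac{M_\eta-M_\eta^\alpha w^{1-\alpha}}{1-\alpha}\,m_\eta\qquad\text{or}\qquad M_\eta^\beta(M_\eta-w)\,m_\eta .\tag{3}$$

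### 3.1 Minimum copula divergence under an arbitrary copula

Define, for the three estimators respectively,
$$p(\theta)=\{-1-(\kappa(\theta)-1)\alpha\}_+,\qquad \{-1-\kappa(\theta)\beta\}_+,\qquad \{-1-\kappa(\theta)\gamma\}_+ .$$
We shall see that $L_C$ is finite and twice continuously differentiable for every copula $C$ if
$$p(\theta)<1\ \text{ for all }\theta\in\Theta,\qquad\text{and }\alpha<1\text{ in the case of the }\alpha\text{-MCDE}.\tag{4}$$
This is automatic for $0<\alpha<1$ and for $\beta,\gamma\ge0$.

We call $C$ *well-posed* if $L_C$ has a unique minimizer $\eta_0=\eta(C)$, which is interior and has a nonsingular Hessian $H$. Its $\theta$-component is denoted by $\theta_0=\theta(C)$, and $S=S_{\eta_0}$.

For a function $\phi(u,w)$, let $\partial_j\phi$ be its derivative in $u_j$ at fixed $w$, and define
$$J_\phi(u,y)=\sum_{j=1}^d\partial_j\phi(u,C(u))\{\mathbb I(y_j\le u_j)-u_j\}+\partial_w\phi(u,C(u))\{\mathbb I(y\le u)-C(u)\}.$$
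The last term is taken as zero if $C(u)=0$. Put
$$\bar J_\phi(y)=\int J_\phi(u,y)\,{\rm d}C(u),\qquad {\rm IF}(y)=-H^{-1}\{S(y,C(y))+\bar J_S(y)\}.$$
No derivative of $C$ appears here. Finally, let $V_i\sim C$ be the vector of marginal probability integral transforms of $X_i$, and let $V$ be a generic copy.

**Proposition 1.** *Assume (4), and let $C$ be any well-posed copula. Then $\hat\eta\to\eta_0$ almost surely. With $\kappa=\kappa(\theta_0)$, the following hold.*

(i). *Suppose that the exponent satisfies*
$$-\frac{3}{2(\kappa-1)}<\alpha<\frac12,\qquad \beta>-\frac3{2\kappa},\qquad\text{or}\qquad\gamma>-\frac3{2\kappa},\tag{5}$$
*the first bound being $-\infty$ if $\kappa=1$. Then ${\rm IF}(V)$ has mean zero and a finite covariance $\Sigma$, and*
$$\sqrt n(\hat\eta-\eta_0)=\frac1{\sqrt n}\sum_{i=1}^n{\rm IF}(V_i)+o_P(1)\ \Longrightarrow\ N(0,\Sigma).$$

(ii). *If $\alpha=1/2$, then $\Sigma$ is still finite and $\sqrt n(\hat\theta-\theta_0)\Longrightarrow N(\mu_{1/2},\Sigma)$, where*
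$$\mu_\alpha=\frac{H^{-1}}{1-\alpha}\int_{\{C=0\}}C_{\theta_0}^{\alpha}\,s_{\theta_0}\,{\rm d}C .$$

(iii). *If $1/2<\alpha<1$, then $n^{1-\alpha}(\hat\theta-\theta_0)\to\mu_\alpha$ in probability.*

The proof is in Appendix 3 and rests on the lemmas of Appendix 2. The bias $\mu_\alpha$ arises because each observation counts itself, so that $W_i=1/(n+1)$ where $C$ vanishes. The Hellinger estimator is exactly the borderline case.

### 3.2 Minimum copula divergence under a correct model

Now let $C=C_{\theta_0}$ with $\theta_0$ interior, and set $\tau_0=0$. Let $x=0,\beta,\gamma$ for the three estimators. Put $\tilde s=s_{\theta_0}$ for the first two, and
$$\tilde s=s_{\theta_0}-\frac{\int C^{\gamma+1}s_{\theta_0}\,{\rm d}C}{\int C^{\gamma+1}\,{\rm d}C}$$
for the third. Define
$$A=\int C^{x+1}\tilde s\tilde s^\top{\rm d}C,\qquad \xi_u(y)=\mathbb I(y\le u)-C(u)-\sum_j\partial_jC(u)\{\mathbb I(y_j\le u_j)-u_j\}.$$
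These integrals are finite for $x>-2$ by Lemma 1 below. We call $\theta_0$ *identified* if $A$ is nonsingular and $M_\eta=C$ holds $C$-almost everywhere only for $\eta=\eta_0$.

**Proposition 2.** *Let $C=C_{\theta_0}$ with $\theta_0$ identified. Let $\alpha\ne0,1$ be arbitrary, or $\beta>-3/2$, or $\gamma>-3/2$. Then, without assumption (4),*
$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n{\rm IF}_0(V_i)+o_P(1)\ \Longrightarrow\ N(0,A^{-1}BA^{-1}).$$
*Here*
$${\rm IF}_0(y)=A^{-1}\int C(u)^x\,\tilde s(u)\,\xi_u(y)\,{\rm d}C(u),$$
$$B=\iint C(u)^xC(v)^x\,\mathbb E\{\xi_u(V)\xi_v(V)\}\,\tilde s(u)\tilde s(v)^\top{\rm d}C(u)\,{\rm d}C(v).$$

The proof is in Appendix 3. This covariance differs in three ways from that in Proposition 1 of Eguchi and Kato (2025). It includes the effect of ranking, as in Okhrin and Zografos (2026). Its weight is $C(u)^xC(v)^x$ rather than $C(u)^{2x}$. Finally, the score of the $\gamma$-MCDE is centered, because the scale (2) fluctuates at order $n^{-1/2}$. The $\beta$- and $\gamma$-MCDEs with equal exponents are therefore not asymptotically equivalent in general.

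### 3.3 Sharpness of the ranges

The lower bounds in (5) say precisely that $p(\theta_0)<1/2$.

**Proposition 3.** *In (i) and (ii), consider the $d$-variate Gumbel model, assume (4), and let $\theta_0$ be any interior point.*

(i). *Suppose that $p=p(\theta_0)\ge1/2$. Arbitrarily close to $C_{\theta_0}$ in the uniform norm, there are well-posed copulas $C$ with $\theta(C)=\theta_0$ for which*
$$\frac{n^{1-p}}{\log n}(\hat\theta-\theta_0)\to c\,\zeta(p)<0\quad\text{in probability}.$$
*Here $c>0$ depends on $C$, and $\zeta$ is the Riemann zeta function.*

(ii). *If $1/2\le\alpha<1$, there are well-posed copulas arbitrarily close to $C_{\theta_0}$ with $\theta(C)=\theta_0$ and $\mu_\alpha>0$.*

(iii). *Consider the bivariate Gaussian model with correlation $\theta\in[-1/2,1/2]$, correctly specified with $\theta_0=0$. If $\beta$ or $\gamma$ lies in $(-2,-3/2]$, then $\sqrt n\,\hat\theta$ is not bounded in probability.*

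The proof is in Appendix 4. Since $d^{1/\theta_0}$ takes every value above one, (5) is sharp for every such tail order. Condition (4) is not artificial either: if $p(\theta)\ge1$ or $\alpha>1$, the population loss at $\theta$ is infinite for the corresponding copulas constructed there.

### 3.4 Robustness properties

Let $P$ have copula $C_{\theta_0}$ and let $P'$ have copula $C'$, both with continuous margins. We call $C'$ an *$\varepsilon$-contamination* of $C_{\theta_0}$ if such $P$ and $P'$ exist with total variation distance at most $\varepsilon$. This allows the margins and the dependence to be contaminated together.

**Proposition 4.** *Let $\theta_0$ be an identified interior point, and put $p=p(\theta_0)$.*

(i). *${\rm IF}_0$ is bounded for every $\alpha\ne0,1$, and for $\beta,\gamma>-1$.*

(ii). *Assume (4), and let $\delta>0$. For all small $\varepsilon$, every $\varepsilon$-contamination $C'$ is well-posed and*
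$$\|\theta(C')-\theta_0\|\le K_\delta\,\varepsilon^{1-p-\delta}.$$

(iii). *In the Gumbel model, assume (4), $p>0$, and $\beta>-1$ or $\gamma>-1$. Then there are $\varepsilon$-contaminations with $\theta(C')-\theta_0\sim c\,\varepsilon^{1-p}\log(1/\varepsilon)$ for some $c>0$.*

The proof is in Appendix 5. The bias is thus almost linear in $\varepsilon$ for all $\beta,\gamma\ge-1/\kappa$. Just below that value, the influence function in the Gumbel model remains bounded although the bias is of strictly larger order.

## 4 Examples

For the Clayton and Student-$t$ models, Proposition 1 (i) covers all $\alpha<1/2$ and all $\beta,\gamma>-3/2$. This includes the Itakura–Saito estimator ($\beta=-1$) and the geometric-mean estimator ($\gamma=-1$). For the bivariate Frank and Joe models, the ranges are $-3/2<\alpha<1/2$ and $\beta,\gamma>-3/4$.

To see the size of the covariance correction, take
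$$C_\theta(u)=u_1u_2\{1+\theta(1-u_1)(1-u_2)\},\qquad |\theta|\le1/2,\quad\theta_0=0.$$
Here $\xi_u(y)=\prod_j\{\mathbb I(y_j\le u_j)-u_j\}$. Put $f(t)=(1-t)^2/2-1/6$ and $g(t)=1/2-t$. Their integrals over $(0,1)$ satisfy $\int f^2=1/45$, $\int fg=1/24$ and $\int g^2=1/12$. Table 2 gives the exact asymptotic variances.

**Table 2.** Asymptotic variances at independence.

| Estimator | ${\rm IF}_0(y)$ | Proposition 2 | Eguchi and Kato (2025) |
|---|---|---|---|
| any $\alpha$, or $\beta=0$ | $144f(y_1)f(y_2)$ | $10.24$ | $35.84$ |
| $\gamma=0$ | $\frac{1296}5\{f(y_1)f(y_2)-\frac19g(y_1)g(y_2)\}$ | $13.0176$ | $35.84$ |

## 5 Concluding remarks

For a log-bounded model, asymptotic normality of the MCDEs requires no smoothness of the true copula, and the exponents that guarantee it are determined by the tail order. The $\alpha$-MCDEs are all asymptotically equivalent at the model, but they behave differently away from it.

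The thresholds are sharp over the class of log-bounded models; a particular model and copula may allow more. Nonsmooth families such as the Marshall–Olkin copulas are covered as true copulas but not as fitted models. Data-driven exponents and growing dimension are not treated.

## Appendix 1

We verify (1) for Table 1. In [1] and [2], let $x_j=-\log u_j\le\lambda$, so that $D_j=-(1-u_j)\partial/\partial x_j$. The Archimedean tail orders follow by putting $u=t\mathbf 1$.

[1]. For the Clayton model, $\ell_\theta=-\theta^{-1}\log T$ with $T=\sum_je^{\theta x_j}-d+1\ge\max_je^{\theta x_j}$. We have $\log T\le K\lambda$, $|\partial_\theta^kT|\le d\lambda^kT$ and $\partial\ell_\theta/\partial x_j=-e^{\theta x_j}/T$. These give (1).

[2]. For the Gumbel model, $\ell_\theta=-\|x\|_\theta$. With $y_j=x_j/\|x\|_\theta\in(0,1)$,
$$\partial_\theta\log\|x\|_\theta=\theta^{-1}\sum_jy_j^\theta\log y_j,\qquad \partial\ell_\theta/\partial x_j=-y_j^{\theta-1}.$$
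Both expressions and their $\theta$-derivatives are bounded because $\min\Theta>1$. Since $\|x\|_\theta\le d\lambda$, (1) follows. Note also that $s_\theta>0$ on $\mathcal H$.

[3]. For the Frank model, $C_\theta=-\theta^{-1}\log\{1-(1-e^{-\theta})T\}$ with $T=\prod_j\{(1-e^{-\theta u_j})/(1-e^{-\theta})\}$. Hence $C_\theta(u)/\prod_ju_j$ extends to a smooth positive function on $\Theta\times[0,1]^d$, and all derivatives in (1) are bounded. The same holds for the model of Section 4.

[4]. For the Joe model, $C_\theta=1-(1-T)^{1/\theta}$ with $T=\prod_j(1-y_j)$ and $y_j=(1-u_j)^\theta$. Applying $D_j$, $\partial_\theta$, $\partial_\theta^2$ or $D_j\partial_\theta$ to $\log(1-y_j)$ gives $O\{y_j(1+|\log y_j|)^2\}$. On $\{T\le1/2\}$, the difference $\ell_\theta-\log T$ is smooth in $(T,\theta)$ up to $T=0$, so these derivatives of $\ell_\theta$ are bounded. On $\{T>1/2\}$, $C_\theta$ is bounded below. There, since $y_j\le1-T$, the derivatives of $\log(1-T)$ are $O\{(1+|\log(1-T)|)^4\}$, so those of $(1-T)^{1/\theta}$ are bounded.

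[5]. For the Gaussian model, let $x_j=\Phi^{-1}(u_j)$. Then $1+\|x\|^2\le K\lambda$, and $D_j$ is a bounded multiple of $\partial/\partial x_j$. If $Y$ has the normal density $f_\theta$, then
$$C_\theta(u)=\int_{y\le0}f_\theta(x+y)\,{\rm d}y\ge e^{-K(1+\|x\|^2)}.$$
So $\kappa$ is finite, and the Gaussian tail bound gives $\mathbb E(\|Y\|^k\mid Y\le x)\le K_k\lambda^{k/2}$. The first and second derivatives of $\ell_\theta$ in $(x,\theta)$ are conditional means and covariances, given $Y\le x$, of derivatives of $\log f_\theta$ at $Y$. Those derivatives are linear in $Y$ if an $x_j$-derivative is involved, and at most quadratic otherwise. This gives (1).

[6]. For the Student-$t$ model with $\nu$ degrees of freedom, let $x_j$ be the $t$-quantile of $u_j$. Then $D_j$ is $O(1+|x_j|)$ times $\partial/\partial x_j$. The density satisfies $f_\theta(y)\asymp(1+\|y\|)^{-\nu-d}$, which gives $\kappa=1$. Integrating it over $y_j\in[x_j-1-|x_j|,x_j]$ and $y_k\le x_k$, $k\ne j$, gives $(1+|x_j|)\,\partial C_\theta/\partial x_j\le KC_\theta$. The first two $\theta$-derivatives of $f_\theta$ are $O(f_\theta)$. Hence all derivatives in (1) are bounded.

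## Appendix 2

We prove three lemmas. Fix $\theta_0\in\Theta$ and put $w_i=C(V_i)$. Below, $\delta>0$ is small. Constants $K$ may depend on $\delta$ and on the radius $R$ introduced below, but not on $n$. The symbol $O(\delta)$ in an exponent denotes a fixed multiple of $\delta$.

A *term* is a function
$$\phi_\theta(u,w)=g_\theta(u)\,w^b,\qquad g_\theta=C_\theta^a\,h_\theta,$$
where $h_\theta(u)$ is jointly continuous and $|h_\theta|\le K\lambda^2$. We treat two settings together, each with a function $r$ and an *index* $p$ of the term.

- Setting I: $C$ is arbitrary, $b\ge0$, $r=\rho$ and $p=(\kappa(\theta_0)a_--b)_+$.
- Setting II: $C=C_{\theta_0}$, $b$ is real, $r=\min(\rho,C)$ and $p=(-a-b)_+$.

Monotonicity of copulas and the definition of $\kappa$ give
$$C_{\theta_0}(u)\ge K^{-1}u_\wedge^{\kappa(\theta_0)+\delta},\qquad C(u)\le u_\wedge,\qquad W_i\le(U_i)_\wedge .\tag{6}$$
Define the events
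$$E_i=\{\|z(U_i)-z(V_i)\|_\infty\le R,\ \ r(V_i)\ge n^{-1-\delta}\},$$
and let $\mathbb E_1$ denote expectation given $V_1$.

**Lemma 1.** *The following hold in both settings.*

(a). *If $\|z(u')-z(u)\|_\infty\le R$, then $|\lambda(u')-\lambda(u)|\le R$ and $|\ell_\theta(u')-\ell_{\theta_0}(u)|\le K+\delta\lambda(u)$, for $\theta$ in a neighborhood of $\theta_0$ depending only on $\delta$.*

(b). *$\mathbb E\,r(V)^{-t}<\infty$ for $0<t<1$.*

(c). *$\lim_{R\to\infty}\liminf_n\mathbb P(E_1\cap\dots\cap E_n)=1$.*

(d). *For all real $t$ and $b$,*
$$\mathbb E_1\{\|z(U_1)-z(V_1)\|_\infty^2\,\mathbb I_{E_1}\}\le\frac K{n\rho(V_1)},\qquad \mathbb E_1W_1^t\le K\max(w_1,n^{-1})^t,$$
$$\mathbb E_1(W_1^b-w_1^b)^2\le Kw_1^{2b-1}/n\quad\text{if }nw_1\ge1 .$$

*Proof.* (a). Both $\log u_j$ and $\log(1-u_j)$ are 1-Lipschitz in $z_j$. By (1), the second difference is at most $K_R\lambda(u)^{1/2}+K\|\theta-\theta_0\|\lambda(u)$, with the last $K$ free of $R$.

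(b). Uniform margins give $\mathbb P\{\rho(V)\le y\}\le2dy$, which settles Setting I. In Setting II, partition $\mathcal H$ into boxes $Q$ that are unit lattice cubes in the coordinates $z$. Let $u_Q$ be the upper corner of $Q$ and $\pi_Q=\mathbb P(V\in Q)$. Then $\pi_Q\le C(u_Q)$ and $\pi_Q\le K\rho(u_Q)$. By (a),
$$\int_QC^{-t}{\rm d}C\le K\rho(u_Q)^{-\delta}\pi_Q^{1-t}\le K\rho(u_Q)^{1-t-\delta}.$$
As $\rho(u)\le e^{-\|z(u)\|_\infty}$, these bounds are summable when $\delta<1-t$.

(c). Uniform order statistics are jointly distributed as $\Gamma_l/\Gamma_{n+1}$, where $\Gamma_l$ are partial sums of standard exponential variables. The strong law gives $\sup_l|\log(\Gamma_l/l)|<\infty$ almost surely. Hence $\max_{i,j}|\log(U_{ij}/V_{ij})|=O_P(1)$, and by symmetry the same holds for $(1-U_{ij})/(1-V_{ij})$. Also $n\mathbb P\{r(V)<n^{-1-\delta}\}\to0$ by (b).

(d). Given $V_1$, the variables $(n+1)U_{1j}-1$ and $Y=(n+1)W_1-1$ are binomial with $n-1$ trials and success probabilities $V_{1j}$ and $w_1$.

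The first bound is trivial if $n\rho(V_1)<1$. Otherwise, writing $v=V_{1j}$, we have $\mathbb E_1(U_{1j}-v)^2\le2v(1-v)/n$. On $E_1$, the difference of the $j$th logits is at most $K|U_{1j}-v|/\{v(1-v)\}$, and the bound follows.

For a positive integer $k$, the binomial law gives $\mathbb E_1(1+Y)^k\le K(1+nw_1)^k$ and
$$\mathbb E_1(1+Y)^{-k}\le k!\,\mathbb E_1\prod_{l=1}^k(Y+l)^{-1}\le k!\,(nw_1)^{-k}.$$
Together with $1+Y\ge1$ and Jensen's inequality, this proves the second bound.

If $nw_1\ge1$, then $\mathbb E_1(W_1/w_1-1)^4\le K(nw_1)^{-2}$. The third bound now follows from $|y^b-1|\le|b||y-1|(1+y^{b-1})$, the Cauchy–Schwarz inequality and the second bound. ∎

**Lemma 2.** *If a term has index $p<1$, there is a compact neighborhood $\mathcal N$ of $\theta_0$ in $\Theta$ such that $\sup_{\mathcal N}|\phi_\theta(V,C(V))|$ is integrable and*
$$\sup_{\theta\in\mathcal N}\Big|\frac1n\sum_i\phi_\theta(U_i,W_i)-\mathbb E\phi_\theta(V,C(V))\Big|\to0,$$
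*almost surely in Setting I and in probability in Setting II. In Setting I, the average may be replaced by $\int\phi_\theta(u,C_n(u))\,{\rm d}C_n(u)$ for any copulas $C_n\to C$ uniformly.*

*Proof.* Let $\Pi_n$ be the empirical law of the $(U_i,W_i)$, or the law of $(V',C_n(V'))$ with $V'\sim C_n$. It converges weakly to the law $\Pi$ of $(V,C(V))$; in the first case this holds almost surely, by the Glivenko–Cantelli theorem. These laws live on the locally compact space $\{(u,w):u\in\mathcal H,\ 0\le w\le u_\wedge\}$, from which we remove $w=0$ in Setting II.

The term is jointly continuous on this space, so the convergence holds after multiplication by a continuous cutoff with compact support. By Hölder's inequality, the cutoff can be removed once $\sup_{\mathcal N}|\phi_\theta|^t$ has bounded integrals under $\Pi$ and $\Pi_n$ for some $t>1$.

In Setting I, (6) and Lemma 1 (a) give
$$\sup_{\mathcal N}|\phi_\theta(u,w)|\le K\rho(u)^{-p-O(\delta)}.\tag{7}$$
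Each of our laws gives mass at most $4dy$ to $\{\rho\le y\}$, so the integrals are bounded for small $\delta$ and $t-1$.

In Setting II, on $E_1$ we have $\sup_{\mathcal N}|g_\theta(U_1)|\le Kw_1^a\rho(V_1)^{-O(\delta)}$ and $w_1\le\max(w_1,n^{-1})\le w_1^{1-\delta}$. Lemma 1 (d) and (b) give
$$\mathbb E\Big\{\sup_{\mathcal N}|\phi_\theta(U_1,W_1)|^t\,\mathbb I_{E_1}\Big\}\le K\,\mathbb E\,r(V)^{-t(p+O(\delta))}<\infty .$$
The same bound holds under $\Pi$. By Lemma 1 (c), the integral under $\Pi_n$ is $O_P(1)$. ∎

**Lemma 3.** *Let $\phi=g\,w^b$ be a term at $\theta_0$ with index $p<1/2$, whose factor $h$ is continuously differentiable with $|D_jh|\le K\lambda^2$.*

(i). *In Setting II, and in Setting I if $b=0$ or $b>1/2$, the variables $\phi(V,C(V))$ and $\bar J_\phi(V)$ are square integrable, the latter is centered, and*
$$\frac1n\sum_i\phi(U_i,W_i)=\frac1n\sum_i\{\phi(V_i,w_i)+\bar J_\phi(V_i)\}+o_P(n^{-1/2}).\tag{8}$$

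(ii). *In Setting I, let $a\ge0$ and $c_g=\int_{\{C=0\}}g\,{\rm d}C$. If $b=1/2$, then (i) holds with $n^{-1/2}c_g$ added to the right side of (8). If $0<b<1/2$, the left side of (8) equals $\mathbb E\phi(V,C(V))+n^{-b}\{c_g+o_P(1)\}$.*

*Proof.* Let $G=C_{\theta_0}^a\rho^{-\delta}$. By (1) and Lemma 1 (a), $KG(v)$ bounds $|g|$ and $|D_jg|$ within logit distance $R$ of $v$. In case (i), and also when $b=1/2$, the definition of $p$ and (6) give
$$G\,C^b\le Kr^{-p-O(\delta)},\qquad F:=G\,C^b\rho^{-1/2}+|b|\,G\,C^{b-1/2}\,\mathbb I(C>0)\le Kr^{-p-1/2-O(\delta)}.$$
By Lemma 1 (b), for small $\delta$ the variable $\phi(V,C(V))$ is square integrable and $\mathbb EF(V)<\infty$. Write
$$\phi(U_i,W_i)-\phi(V_i,w_i)=\Lambda_i+Z_i+Q_i,$$
where
$$\Lambda_i=\frac1{n-1}\sum_{k\ne i}J_\phi(V_i,V_k),\qquad Q_i=g(U_i)(W_i^b-w_i^b)\,\mathbb I(nw_i<1),$$
$$Z_i=\{g(U_i)-g(V_i)\}w_i^b+g(U_i)(W_i^b-w_i^b)\,\mathbb I(nw_i\ge1)-\Lambda_i .$$

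*The linear part.* For fixed $v$, $J_\phi(v,V)$ is centered and has standard deviation at most $KF(v)$. By Minkowski's inequality, $\bar J_\phi(V)$ is defined almost surely, centered and square integrable. We claim that
$$n^{-1/2}\sum_i\{\Lambda_i-\bar J_\phi(V_i)\}=o_P(1).$$
The sets $\mathcal B_T=\{v:\sup_y|J_\phi(v,y)|\le T\}$ increase to $\mathcal H$. For the bounded kernel $J_\phi(v,y)\mathbb I(v\in\mathcal B_T)$, the claim is the projection theorem for U-statistics (Hoeffding, 1948). The rest of the kernel contributes at most $K\mathbb E\{F(V)\mathbb I(V\notin\mathcal B_T)\}$ in $L^1$. This follows by conditioning on $V_i$ for $\Lambda_i$, and from Minkowski's inequality for $\bar J_\phi$. Letting $T\to\infty$ proves the claim.

*The remainder.* Given $V_1$, the vector $(U_1,W_1)$ differs by $O(1/n)$ from an average of $n-1$ independent copies of an indicator vector with mean $(V_1,w_1)$. If $w_1>0$ or $b=0$, the delta method gives $\sqrt nZ_1\to0$ in conditional probability. Otherwise $Z_1=0$. The mean value theorem in logit coordinates and Lemma 1 (d) give
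$$\mathbb E_1(nZ_1^2\,\mathbb I_{E_1})\le KF(V_1)^2 .$$
Thus $\mathbb E_1(\sqrt n|Z_1|\mathbb I_{E_1})$ tends to zero and is dominated by $KF(V_1)$. Dominated convergence, exchangeability and Lemma 1 (c) yield $n^{-1/2}\sum_iZ_i=o_P(1)$.

*The boundary part.* If $b=0$, then $Q_i=0$. Otherwise, by Lemma 1 (d),
$$\sqrt n\,\mathbb E(|Q_1|\mathbb I_{E_1})\le K\sqrt n\int_{\{C<1/n,\ r\ge n^{-1-\delta}\}}G\,(n^{-b}+C^b)\,{\rm d}C .\tag{9}$$
In Setting I we have $G\le K\rho^{-p-b-O(\delta)}$, so (9) is at most
$$Kn^{1/2-b+(p+b-1)_++O(\delta)}=Kn^{\max(1/2-b,\ p-1/2)+O(\delta)}.$$
In Setting II, the integrand is at most $Kn^{p+O(\delta)}$ on a set of probability at most $Kn^{-1+\delta}$, so (9) is at most $Kn^{p-1/2+O(\delta)}$. In case (i), these bounds tend to zero for small $\delta$. This proves (i).

For (ii), we have $G\le\rho^{-\delta}$ and $\mathbb E\{|g(U_1)-g(V_1)|\mathbb I_{E_1}\}\le Kn^{-1/2}$. If $w_i=0$, then $W_i=1/(n+1)$ almost surely, so these indices contribute $c_g+o_P(1)$ to $n^{b-1}\sum_iQ_i$. On the events $E_i$, the other indices contribute at most $K\int_{\{0<C<1/n\}}G\,{\rm d}C\to0$ in $L^1$. This settles $b=1/2$.

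For $b<1/2$, Lemma 1 (d) gives
$$n^b\,\mathbb E\{|\phi(U_1,W_1)-\phi(V_1,w_1)-Q_1|\,\mathbb I_{E_1}\}\le Kn^{b-1/2}+K\int_{\{nC\ge1\}}G\,(nC)^{b-1/2}{\rm d}C,$$
which tends to zero by dominated convergence. The average of the $\phi(V_i,w_i)$ is within $O_P(n^{-1/2})$ of its mean, and (ii) follows. ∎

## Appendix 3

By (1) and (6), $|\ell_\theta|\le K\lambda$. Hence $q(w,M_\eta(u))$ and its first two $\eta$-derivatives are linear combinations of terms, with coefficients smooth in $\tau$. Their exponents are
$$(a,b)=(1,0),\ (\alpha,1-\alpha)\qquad\text{or}\qquad(a,b)=(\beta+1,0),\ (\beta,1),$$
where $\beta$ stands for $\gamma$ in the third case. The terms of $S$ also satisfy $|D_jh|\le K\lambda^2$.

**Proof of Proposition 1.** In Setting I, each of these terms has index at most $p(\theta)<1$ at each $\theta\in\Theta$. Cover $\Theta$ by finitely many neighborhoods from Lemma 2. It follows that $L_C$ can be differentiated twice under the integral. It also follows that, almost surely, $L_n$ and its first two derivatives converge to those of $L_C$ uniformly on compact sets.

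In the $\gamma$-case, $C(V)$ is not almost surely zero, since otherwise $L_C$ would be strictly increasing in $\tau$. So (2) converges uniformly to a positive continuous function, and $\hat\tau$ stays bounded. In all cases, uniqueness of the minimizer gives $\hat\eta\to\eta_0$.

Eventually $\nabla L_n(\hat\eta)=0$, and integrating the Hessian between $\eta_0$ and $\hat\eta$ gives
$$\hat\eta-\eta_0=-\{H+o_P(1)\}^{-1}\,\frac1n\sum_iS(U_i,W_i),\qquad \mathbb E\,S(V,C(V))=0.\tag{10}$$
Under (5), Lemma 3 (i) applies to every term of $S$, which proves (i). For $1/2\le\alpha<1$, Lemma 3 (ii) applies to $-C_{\theta_0}^\alpha s_{\theta_0}w^{1-\alpha}/(1-\alpha)$, and Lemma 3 (i) to the other term in (3). This proves (ii) and (iii). ∎

The same argument applies to $L_{C_n}$, by the last part of Lemma 2, and gives a stability property used below. If $C_n\to C$ uniformly and $C$ is well-posed, then all minimizers of $L_{C_n}$ eventually lie in a small ball around $\eta_0$ on which its Hessian is positive definite. Hence $C_n$ is eventually well-posed, and
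$$\eta(C_n)-\eta_0=-\{H+o(1)\}^{-1}\nabla L_{C_n}(\eta_0)\to0.\tag{11}$$

**Proof of Proposition 2.** In Setting II, the terms have index $(-1-x)_+$. We first prove consistency and (10) for all $x>-2$.

Put $\Delta(w,c)=q(w,c)-q(w,w)$. Since $\partial_cq$ has the sign of $c-w$, the function $\Delta$ is nonnegative and increases strictly as $c$ moves away from $w$. The function $q(w,w)$ is a multiple of $w^{x+1}$, except in the logarithmic cases. There it is continuous and bounded by $Kw^{-1/2}$, so the proof of Lemma 2 still applies. Therefore
$$0\le\frac1n\sum_i\Delta(W_i,M_{\hat\eta}(U_i))\le\frac1n\sum_i\Delta(W_i,C(U_i))\to0\quad\text{in probability}.\tag{12}$$

Every subsequence has a further subsequence along which (12) holds almost surely. Fix a sample point at which this holds and $\Pi_n\to\Pi$. Let $\eta_*$ be a limit point of $\hat\eta$ along that subsequence, allowing $\tau_*=\pm\infty$. If $\eta_*\ne\eta_0$, there is $u_*\in\mathcal H$ in the support of $C$ with $M_{\eta_*}(u_*)\ne C(u_*)$. Then $\Delta(w,M_\eta(u))$ is bounded away from zero for $\eta$ near $\eta_*$ and $(u,w)$ in an open neighborhood of $(u_*,C(u_*))$. That neighborhood has positive $\Pi$-mass, which contradicts (12). Hence $\hat\eta\to\eta_0$ in probability.

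Lemma 2 now gives (10) with $H=\int C^{x+1}m\,m^\top{\rm d}C$, where $m=m_{\eta_0}$. In the first two cases $H=A$. In the third, $m=(s_{\theta_0}^\top,1)^\top$ and $A$ is the Schur complement of the last diagonal entry of $H$. Thus $H$ is nonsingular, and the $\theta$-component of $H^{-1}m$ is $A^{-1}\tilde s$.

For $x>-3/2$, Lemma 3 (i) applies. At $w=C(u)$, (3) gives
$$S=0,\qquad\partial_wS=-C^xm,\qquad\partial_jS=C^xm\,\partial_jC .$$
Hence $J_S(u,y)=-C(u)^xm(u)\xi_u(y)$, which yields the expansion. The formula for $B$ follows from Fubini's theorem, justified by $\mathbb EF(V)<\infty$. ∎

## Appendix 4

We prove Proposition 3.

*Construction.* Let $C^{\varepsilon,\theta}$ be the following mixture. With probability $\varepsilon$, draw a point uniformly from the segment $\{t\mathbf 1:0<t<\varepsilon\}$. Otherwise draw $\varepsilon\mathbf 1+(1-\varepsilon)V'$ with $V'\sim C_\theta$. For part (ii), use the segment $\{(t,\varepsilon-t,t,\dots,t):0<t<\varepsilon\}$ instead. In both cases $C^{\varepsilon,\theta}$ is a copula, is continuous in $(\varepsilon,\theta)$, and equals $C_\theta$ at $\varepsilon=0$.

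Gumbel copulas have full support, distinct ones are not proportional, and $s_\theta$ is not constant. Since the excess loss under $C_\theta$ is $\int\Delta(C_\theta,M_\eta)\,{\rm d}C_\theta$, every $C_\theta$ with $\theta$ interior is well-posed.

Take a small closed interval around $\theta_0$. By (11) and compactness, for small $\varepsilon$ the map $\theta\mapsto\theta(C^{\varepsilon,\theta})$ is defined and continuous on this interval, and uniformly close to the identity. By the intermediate value theorem, it takes the value $\theta_0$. Let $C$ be the corresponding copula.

(i). Put $\kappa=\kappa(\theta_0)>1$. We have $C_{\theta_0}(t\mathbf 1)=t^{\kappa}$ and $s_{\theta_0}(t\mathbf 1)=|\kappa'(\theta_0)|\log(1/t)$. By (3), the function $k(t)=S(t\mathbf 1,t)$ satisfies, as $t\downarrow0$,
$$k(t)=-c_0\,t^{-p}\log(1/t)\{e_1+o(1)\},\qquad k'(t)=O\{t^{-p-1}\log(1/t)\},\tag{13}$$
where $c_0>0$ and $e_1$ is the unit vector in the $\theta$-direction. This holds whenever $p>0$.

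Let $\chi$ be smooth, equal to $0$ on $[0,\varepsilon/4]$ and to $1$ on $[\varepsilon/2,1]$. Put $S^\circ=S\prod_j\chi(u_j)$ and $k_1=(1-\chi^d)k$. On the support of $S^\circ$, the function $C_{\theta_0}$ is bounded below, so the terms of $S^\circ$ can be written with $a=0$. They have $b=0$ or $b\ge1$. By Lemma 3 (i), the average of $S^\circ(U_i,W_i)$ is within $O_P(n^{-1/2})$ of $\mathbb ES^\circ(V,C(V))$.

Let $N=n+1$. The observations on the segment occupy the lowest ranks in every coordinate, and their values of $(U_i,W_i)$ are $(l\mathbf 1/N,\ l/N)$ for $l=1,2,\dots$. With probability tending to one there are more than $N\varepsilon/2$ of them, and then no other observation contributes to $S-S^\circ$. As $\mathbb ES(V,C(V))=0$, we obtain
$$\frac1n\sum_iS(U_i,W_i)=\frac1N\sum_{l=1}^N\Big\{k_1(l/N)-\int_{l-1}^lk_1(y/N)\,{\rm d}y\Big\}+O_P(n^{-1/2}).$$
By (13), the $l$th summand divided by $N^p\log N$ converges to $-c_0\{l^{-p}-\int_{l-1}^ly^{-p}{\rm d}y\}e_1$, and is bounded by $Kl^{-p-1}$. The numbers in braces are negative and sum to
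$$\lim_{L\to\infty}\Big(\sum_{l\le L}l^{-p}-\frac{L^{1-p}}{1-p}\Big)=\zeta(p).$$
Dominated convergence and (10) prove (i), with $c=c_0(H^{-1})_{11}$.

(ii). The copula $C$ vanishes on its segment, which has mass $\varepsilon$. Since $s_{\theta_0}>0$ and $H>0$, we have $\mu_\alpha>0$.

(iii). Write $x$ for the exponent. At independence, $s_0(u)=\varrho(u_1)\varrho(u_2)$, where $\varrho(t)=\Phi'(\Phi^{-1}(t))/t\sim\sqrt{2\log(1/t)}$ as $t\downarrow0$. The point $\theta_0=0$ is identified. Consistency and local uniform convergence of the Hessian hold for $x>-2$ by Appendix 3.

Exchange the second coordinates of the two observations with the smallest first coordinates. By independence, the new sample has the same law. Denote its loss and estimator by $L_n'$ and $\hat\eta'$. Suppose that $\sqrt n\hat\theta$ is bounded in probability; then so is $\sqrt n\hat\theta'$.

Let the two original pseudo-observations be $(1/N,v)$ and $(2/N,v')$. Consider the event $1/2<v<v'<1/2+c_1$, whose probability tends to $c_1^2/2$. On this event, the exchange replaces the triples $(U_{i1},U_{i2},W_i)$
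$$(1/N,v,1/N),\ (2/N,v',2/N)\qquad\text{by}\qquad(1/N,v',1/N),\ (2/N,v,1/N),$$
and leaves all other triples unchanged. At these four points, (1) gives $M_{\hat\eta'}(u)=u_1u_2\{1+o_P(1)\}$ and $s_{\hat\theta'}=s_0+o_P(1)$. Hence
$$\nabla L_n(\hat\eta')-\nabla L_n'(\hat\eta')=n^{-x-2}\sqrt{2\log n}\,\{f(v,v')e_1+o_P(1)\},$$
where
$$f(v,v')=\{v^x(v-1)-(2v)^x(2v-1)\}\varrho(v)+(2^{x+1}-1)(v')^x(v'-1)\varrho(v').$$
Since $f(1/2,1/2)=-\varrho(1/2)\ne0$, the function $f$ is bounded away from zero on our event if $c_1$ is small.

With probability tending to one, $\nabla L_n'(\hat\eta')=0=\nabla L_n(\hat\eta)$. The difference of gradients above then equals $\{H+o_P(1)\}(\hat\eta'-\hat\eta)$. As $-x-2\ge-1/2$, it follows that $\sqrt n|\hat\theta'-\hat\theta|\ge K^{-1}\sqrt{\log n}$ with probability bounded away from zero. This is a contradiction. ∎

## Appendix 5

We prove Proposition 4, writing $C=C_{\theta_0}$.

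(i). Since $0\le\partial_jC\le1$, we have $|\xi_u(y)|\le d+1$. Thus $\|{\rm IF}_0(y)\|\le K\int C^x\lambda\,{\rm d}C$, which is finite for $x>-1$ by Lemma 1 (b).

(ii). The copula $C$ is well-posed, because $L_C(\eta)-L_C(\eta_0)=\int\Delta(C,M_\eta)\,{\rm d}C$ and $\theta_0$ is identified. Also $\|C'-C\|_\infty\le(d+1)\varepsilon$. By (11), it suffices to bound $\nabla L_{C'}(\eta_0)-\nabla L_C(\eta_0)$.

Couple $X\sim P$ and $X'\sim P'$ so that $\mathbb P(X\ne X')\le\varepsilon$. Let $V$ and $V'$ be their marginal probability integral transforms, and put $w=C(V)$ and $w'=C'(V')$. On $\{X=X'\}$, each coordinate of $(V',w')-(V,w)$ is at most $\varepsilon$ in absolute value. Let $\phi=g\,w^b$ be a term of $S$.

The event $\{X\ne X'\}\cup\{\rho(V)\le2\varepsilon\}$ has probability at most $(4d+1)\varepsilon$. By (7) and Hölder's inequality, it contributes at most $K\varepsilon^{1-p-O(\delta)}$ to $\mathbb E|\phi(V',w')-\phi(V,w)|$.

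Off this event, $\|z(V')-z(V)\|_\infty\le K\varepsilon/\rho(V)\le K$. With $G$ as in Lemma 3,
$$|\phi(V',w')-\phi(V,w)|\le KG(V)\{\varepsilon w^b/\rho(V)+|(w')^b-w^b|\}.$$
If $b\ge1$, the last difference is at most $K\varepsilon V_\wedge^{b-1}$. If $0<b<1$, it is at most $\varepsilon w^{b-1}$; in that case $a=1-b$, so $G(V)w^{b-1}=\rho(V)^{-\delta}$. If $b=0$, it vanishes. By (6), the right side is always at most $K\varepsilon\rho(V)^{-p-1-O(\delta)}$. Its integral over $\{\rho(V)>2\varepsilon\}$ is at most $K\varepsilon^{1-p-O(\delta)}$. Since $\delta$ is arbitrary, (ii) follows.

(iii). Mix the law $C$ with a fraction $\varepsilon$ of the uniform law on the segment from $-\mathbf 1$ to $0$. The copula $C'$ of this mixture is the first copula $C^{\varepsilon,\theta_0}$ of Appendix 4. With $V'=\varepsilon\mathbf 1+(1-\varepsilon)V$ and $w'=\varepsilon+(1-\varepsilon)C(V)$,
$$\nabla L_{C'}(\eta_0)=\int_0^\varepsilon k(t)\,{\rm d}t+(1-\varepsilon)\,\mathbb E\,S(V',w').$$
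We have $V'\ge V$, $|C(V')-w'|\le(d+1)\varepsilon$ and $-1<x<0$. Hence the expectation has norm at most $K\varepsilon\int C^x\lambda\,{\rm d}C=O(\varepsilon)$. Now (13) and (11) give the assertion, with $c=c_0(H^{-1})_{11}/(1-p)$. ∎
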